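# Empirical optimal transport on dense countable spaces: Anomalous rates and distributional limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p>1$, the known null limit of the empirical $p$-Wasserstein distance on a countable space is zero when the atoms are dense in a cube. We determine what takes its place when the atoms are placed independently in $[0,1]^D$ and carry weights $r_i\sim c\,i^{-1/\alpha}$, $\alpha<1/2$, as for a Pitman–Yor process. If $\alpha p(D-1)<D$, then for almost every placement $n^{q/2}W_p^p$ converges in law to the $q$-th power of a negative Sobolev norm of a Gaussian process. The exponent $q$ is explicit and lies strictly between $1$ and $p$. If $\alpha p(D-1)>D$, the rate changes and no deterministic normalization gives a nonzero limit law. On the real line the limit is given in closed form. The main tool is a directional derivative of fractional order, obtained by homogenizing the dual linear program.

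*MSC subject classification:* Primary 60F05, 49Q22; Secondary 60G57, 60K35, 62E20

*Keywords:* optimal transport, degenerate limit law, Pitman–Yor process, stochastic homogenization

## 1 Introduction

The Wasserstein distance of order $p\ge1$ compares two measures $\nu,\nu'$ of equal finite mass on $\mathbb R^D$ through
$$W_p^p(\nu,\nu')=\inf_\pi\int|x-y|^p\,d\pi(x,y),$$
where $\pi$ ranges over their couplings (Villani, 2009). To use it in a goodness-of-fit test, one needs the asymptotic law of $W_p(\hat r_n,r)$, where $\hat r_n$ is the empirical measure of $n$ independent draws from $r$.

General rates were obtained by Fournier and Guillin (2015) and Weed and Bach (2019). Their upper bounds for $W_p^p$ do not go below $n^{-1/2}$. For regular densities on the line the order is $n^{-p/2}$ and limit laws are known (del Barrio et al., 2005; Bobkov and Ledoux, 2019). The reason is that, near a density, $W_p$ behaves like the norm of the negative Sobolev space $W^{-1,p}$ (Peyre, 2018; Goldfeld et al., 2024).

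Discrete measures behave differently. Extending the finite case of Sommerfeld and Munk (2018), Tameling, Sommerfeld and Munk (2019) proved the following. On a bounded countable space $\mathcal X$, if $\sum_x\sqrt{r_x}<\infty$, then
$$\sqrt n\,W_p^p(\hat r_n,r)\xrightarrow{\mathscr D}\max\{\langle G,\lambda\rangle:\ \lambda_x-\lambda_y\le d^p(x,y)\text{ for all }x,y\in\mathcal X\},\tag{1}$$
where $r$ charges every point and $G$ is the Gaussian limit of $\sqrt n(\hat r_n-r)$. If $p>1$ and $\mathcal X$ is dense in a cube, only constant $\lambda$ are feasible, so the limit is zero. Hundrieser et al. (2022) characterize such degeneracy in general. For subsets of the line without isolated points, a remark of Tameling et al. (Remark 2.2 of the arXiv version) asserts that scaling by $\sqrt n$ restores a nondegenerate limit.

We ask what the correct rate and limit are when (1) degenerates. Some assumption on the positions of the atoms is needed (Remark 2.6). We place them independently and give them power-law weights. The answer is neither the discrete nor the continuous one. In particular $\sqrt n\,W_p^p\to0$ and $\sqrt n\,W_p\to\infty$, so the remark just mentioned does not hold in general. To our knowledge, this is the first nondegenerate null limit law for $W_p$, $p>1$, at a purely atomic measure whose atoms fill a cube.

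The exponent can be guessed as follows. Atoms of mass at least $\ell^{D/\alpha}$ are about $\ell$ apart, and an atom can pass on no more than its own mass. Hops of length $\ell$ can therefore carry a flux $t\approx\ell^{D/\alpha-D+1}$, at cost $t\ell^{p-1}$. Eliminating $\ell$ gives the cost $t^q$ with
$$q=1+\frac{\alpha(p-1)}{D-\alpha(D-1)}\in(1,p).\tag{2}$$

The limiting problem is thus one of congested transport, as studied by Carlier et al. (2008). Without the capacities, the microscopic problem would be the Euclidean first-passage percolation of Howard and Newman (1997). Flow problems on stationary random graphs were homogenized by Gladbach et al. (2024), for bounded gaps, bounded edge lengths and costs of linear growth; see also Gladbach and Kopfer (2024). Here the vertices are dense, all pairs are joined, and the rescaled capacities have infinite mean.

Section 2 states the limit laws, reduces them to a differentiability theorem, and shows that their range is sharp apart from one critical line. Section 3 computes the limit for $D=1$. The remaining proofs are in Appendix A.

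## 2 Distributional Limits

### 2.1 Measures with dense atoms

Let $\Omega=[0,1]^D$, $p>1$ and $0<\alpha<1$. Let $x_1,x_2,\dots$ be i.i.d. with a continuous, strictly positive density $\varphi$ on $\Omega$. We call this sequence the *configuration* and put $\mathcal X=\{x_1,x_2,\dots\}$. Consider the probability measure
$$r=\sum_i r_i\delta_{x_i},\qquad r_i>0,\qquad r_i\sim c\,i^{-1/\alpha},$$
with deterministic weights and $c>0$. The summability condition in (1) holds exactly when $\alpha<1/2$. In that case $G$ denotes the centered Gaussian element of $\ell^1(\mathcal X)$ with covariances $r_i1_{\{i=j\}}-r_ir_j$.

Set
$$\gamma=\frac D\alpha-D+1,\qquad q=1+\frac{p-1}\gamma,\qquad s=\frac q{q-1}=1+\frac\gamma{p-1}.$$
This $q$ agrees with (2). For a signed measure $h$ of total mass zero, define
$$\|h\|_*=\sup\Big\{\langle h,u\rangle:\ u\in C^1(\Omega),\ \int_\Omega|\nabla u|^s\varphi^{1/\alpha}\,dx\le1\Big\}.$$
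Our main condition is
$$\alpha p(D-1)<D,\quad\text{or equivalently}\quad s>D.\tag{3}$$
Under (3), Morrey's inequality shows that $\|h\|_*$ is finite.

### 2.2 Main Results

**Theorem 2.1.** *Let $\alpha<1/2$ and assume (3). There is a constant $\kappa=\kappa(D,p,\alpha)\in(0,\infty)$ such that, for almost every configuration,*
$$n^{q/2}\,W_p^p(\hat r_n,r)\xrightarrow{\mathscr D}\kappa\,c^{1-q}\,\|G\|_*^q .$$
*The limit is almost surely positive and finite.*

**Remark 2.2.**

a) The configuration is held fixed, so this is a limit law on a fixed countable metric space.

b) Given $\alpha<1/2$, condition (3) is automatic if $p\le2$ or $D=1$. For example, $D=p=2$ and $\alpha=1/3$ give the rate $n^{-3/10}$ for $W_2$.

c) The ranked weights of a Pitman–Yor process with discount $\alpha$ are independent of the atoms and satisfy $r_i\sim c\,i^{-1/\alpha}$ with a random $c$ (Pitman and Yor, 1997). Under the conditions of the theorem, the conclusion therefore holds for almost every realization of such a process with base density $\varphi$.

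The same limit governs the comparison of two samples.

**Theorem 2.3.** *In the setting of Theorem 2.1, let $\hat r'_m$ be the empirical measure of a second, independent sample from $r$. For almost every configuration, as $\min(n,m)\to\infty$,*
$$\Big(\frac{nm}{n+m}\Big)^{q/2}W_p^p(\hat r_n,\hat r'_m)\xrightarrow{\mathscr D}\kappa\,c^{1-q}\,\|G\|_*^q .$$

Both theorems rest on the following substitute for the vanishing Hadamard derivative. It is proved in Appendices A.1–A.3.

**Theorem 2.4.** *Let $0<\alpha<1$ satisfy (3); the weights need not sum to one. There is $\kappa=\kappa(D,p,\alpha)\in(0,\infty)$ such that almost every configuration has the following property. Suppose that $0<t_k\to0$, that $h_k\to h$ and $h_k'\to h'$ in $\ell^1(\mathcal X)$, and that $r+t_kh_k$ and $r+t_kh_k'$ are nonnegative and have equal mass. Then*
$$t_k^{-q}\,W_p^p(r+t_kh_k,\,r+t_kh_k')\longrightarrow\kappa\,c^{1-q}\,\|h-h'\|_*^q .$$

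*Proof of Theorems 2.1 and 2.3.* Since $\sum\sqrt{r_i}<\infty$, the process $\sqrt n(\hat r_n-r)$ converges weakly to $G$ in $\ell^1$ (Jain, 1977; Tameling et al., 2019). By Skorokhod's representation we may assume that the convergence is almost sure. Theorem 2.4 with $t=n^{-1/2}$ and $h'=0$ gives Theorem 2.1. The limit is positive because $G\ne0$ almost surely.

For two samples, it suffices to treat subsequences along which $m/(n+m)\to\lambda$. Take $t=(nm/(n+m))^{-1/2}$. Then $h-h'=\sqrt\lambda\,G-\sqrt{1-\lambda}\,G'$ with an independent copy $G'$, and this has the law of $G$. ∎

### 2.3 Examination of condition (3)

Beyond the threshold, the main cost lies in moving mass out of the immediate neighborhoods of the large atoms. The geometry of these neighborhoods does not average out.

**Theorem 2.5.** *Let $\alpha<1/2$ and $\alpha p(D-1)>D$. Put $\beta=1+\alpha p/D$ and $Z_n=n^{\beta/2}W_p^p(\hat r_n,r)$.*

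a) *Under the joint law of configuration and sample, $Z_n$ and $1/Z_n$ are bounded in probability.*

b) *For almost every configuration, $Z_n\to\infty$ in probability along some subsequence.*

c) *Let $b_n>0$ be deterministic. For almost every configuration, $b_nW_p^p(\hat r_n,r)$ does not converge in law to any limit other than $0$.*

The proof is in Appendix A.4. On the critical line $\alpha p(D-1)=D$, both $q$ and $\beta$ equal $D/(D-1)$. We do not determine the limit there.

**Remark 2.6.** The weights alone do not determine the rate. Let $M(R)$ and $\hat M(R)$ be the masses that $r$ and $\hat r_n$ give to $\{x:0<|x-x_1|<R\}$. The excess or deficit at $x_1$ must be transported, so
$$W_p^p(\hat r_n,r)\ge R^p\big(|\hat r_{n,1}-r_1|-M(R)-\hat M(R)\big).\tag{4}$$
Let $R_n\le1/2$ decrease to zero arbitrarily slowly, and choose a dense sequence with $|x_i-x_1|\ge R_i$ for $i\ge2$. For $\alpha<1/2$ we have $M(R_n)\le\sum_{i>n}r_i=o(n^{-1/2})$. Hence $W_p^p$ is at least of order $R_n^p\,n^{-1/2}$.

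## 3 Limiting Distribution on the Real Line

**Theorem 3.1.** *Let $D=1$ and $\alpha<1/2$, so that $q=1+\alpha(p-1)$. Let $\mathbb B$ be a Brownian bridge. For almost every configuration,*
$$n^{q/2}W_p^p(\hat r_n,r)\xrightarrow{\mathscr D}\frac{\Gamma(p+1)}{\Gamma(q+1)\,\big(c^\alpha\,\Gamma(1-\alpha)\big)^{p-1}}\int_0^1\frac{|\mathbb B(r[0,x])|^q}{\varphi(x)^{p-1}}\,dx .$$

*Proof.* Integration by parts and $L^s$–$L^q$ duality give $\|h\|_*^q=\int_0^1|h[0,x]|^q\varphi^{1-p}\,dx$. The process $G[0,x]$ has the law of $\mathbb B(r[0,x])$. It remains to compute $\kappa$.

Take $\varphi=1$ and $\mu=\sum_i S_i^{-1/\alpha}\delta_{x_i}$, where the $S_i$ are the arrival times of an independent unit Poisson process. Then $\mu[0,x]$ is a stable subordinator, and $S=\mu[0,1]$ satisfies $\mathbb Ee^{-\lambda S}=\exp(-\Gamma(1-\alpha)\lambda^\alpha)$. Apply Theorem 2.4 conditionally on $(S_i)$, with $c=1$. For atoms $y<z$ it gives
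$$t^{-q}W_p^p(\mu+t\delta_y,\mu+t\delta_z)\to\kappa\,(z-y).$$

The monotone coupling is optimal. It moves mass only to the right, and the mass that jumps over $[a,b]\subset(y,z)$ is $(t-\mu[a,b])_+$. Therefore
$$W_p^p(\mu+t\delta_y,\mu+t\delta_z)=p(p-1)\iint_{y<a<b<z}(b-a)^{p-2}(t-\mu[a,b])_+\,da\,db .$$
For deterministic $y,z$, rescale space by $t^\alpha$ and apply the ergodic theorem. The right side, divided by $t^q(z-y)$, converges in probability to
$$p(p-1)\int_0^\infty v^{p-2}\,\mathbb E(1-v^{1/\alpha}S)_+\,dv=\frac pq\,\mathbb E S^{1-q}=\frac{\Gamma(p+1)}{\Gamma(q+1)\,\Gamma(1-\alpha)^{p-1}} .$$
The last step uses $\Gamma(q-1)S^{1-q}=\int_0^\infty\lambda^{q-2}e^{-\lambda S}d\lambda$. By monotonicity in $y$ and $z$, the same limit holds when the endpoints are atoms. This identifies $\kappa$. ∎

## A Proofs

An *$\ell$-pair* on a set $A$ is a pair $F=(f,g)$ of bounded functions with
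$$f(x)-g(y)\le c_\ell(x,y):=\ell^{1-p}|x-y|^p\qquad(x,y\in A).$$
In particular $f\le g$. Componentwise maxima and minima of $\ell$-pairs are again $\ell$-pairs. We write $|F-u|=\max(|f-u|,|g-u|)$ and define the energy
$$\mathcal E_\ell(F;A)=\ell^{-\gamma}\int_A(g-f)\,dr,\qquad\mathcal E_\ell(F)=\mathcal E_\ell(F;\Omega).$$

By Kantorovich duality (Villani, 2009, Theorem 5.10), for measures $\nu,\nu'$ on $\mathcal X$ the quantity $\ell^{1-p}W_p^p(\nu,\nu')$ is the maximum of $\langle\nu,f\rangle-\langle\nu',g\rangle$ over $\ell$-pairs on $\mathcal X$. It is attained by a *conjugate* pair on $\Omega$, that is, one with
$$g(y)=\max_x\{f(x)-c_\ell(x,y)\},\qquad f(x)=\min_y\{g(y)+c_\ell(x,y)\}.$$
A number is *dyadic* if it has the form $2^{-k}$ with $k\ge0$. The constant $C$ may change from line to line.

### A.1 Chains of atoms and compactness

Fix a dyadic $\ell$. Call a dyadic cube of side $2^j\ell\le1$, $j\ge0$, *occupied* if it contains some $x_i$ with $i\le I_j:=\ell^{-D}2^{-j\alpha D}$. Since $I_j\ge1$, the cube $\Omega$ is occupied. For almost every $z$, let $T_\ell z$ be the atom of least index in the smallest occupied cube containing $z$. Then
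$$|T_\ell^{-1}(x_i)|\le\sum_{j:\,i\le I_j}(2^j\ell)^D\le2\ell^D(i\ell^D)^{-1/\alpha}\le C\ell^{1-\gamma}r_i.\tag{5}$$
For a cube $Q\subset\Omega$ put
$$V_\ell(Q)=1+\frac1{\ell^p|Q|}\int_Q|T_\ell z-z|^p\,dz .$$

**Lemma A.1.** a) *$\mathbb E[V_\ell(Q)\mid x_i]\le C$ for all $i$, $\ell$ and $Q$.*

b) *Let $0<\varepsilon<1$. Almost surely, for all small dyadic $\ell$ and all dyadic cubes $Q$ of side at least $\ell^{1-\varepsilon}$, the map $T_\ell$ sends $Q$ into $Q$ and $V_\ell(Q)\le C$.*

*Proof.* Any $k$ given cubes of side $2^j\ell$ are all unoccupied with probability at most
$$\exp\big(-k\,(\min\varphi)(2^j\ell)^D\lfloor I_j\rfloor\big)\le\pi_j^k,\qquad\pi_j:=\exp\big(-\tfrac12(\min\varphi)\,2^{jD(1-\alpha)}\big).$$
For $k=1$, conditioning on one atom changes this bound by at most a factor $e$. If $|T_\ell z-z|>\sqrt D\,2^j\ell$, then the cube of side $2^j\ell$ containing $z$ is unoccupied. Since $\sum_j2^{jp}\pi_j<\infty$, part a) follows.

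For b), let $J$ be maximal with $2^{J(D+p+1)}\le\ell^{-\varepsilon D/2}$. For $j\le J$, the cube $Q$ contains $M\ge\ell^{-\varepsilon D}2^{-jD}$ cubes of side $2^j\ell$. With a large constant $A$, put
$$k=\lceil A2^{-j(p+1)}M\rceil\ge\ell^{-\varepsilon D/2}.$$
The probability that at least $k$ of these cubes are unoccupied is at most $(eM\pi_j/k)^k\le e^{-k}$. Also, $\pi_J$ decays faster than every power of $\ell$, and there are only polynomially many cubes.

By Borel–Cantelli, for small $\ell$ all cubes of side $2^J\ell$ are occupied, and in every $Q$ the unoccupied fraction at level $j\le J$ is at most $A2^{-j(p+1)}$. Both claims follow. ∎

A *block* is a closed cube in $\Omega$ made of $2^D$ equal dyadic cubes. Let $Q$ be a block of side $a$ and put $a_k=2^{-k}a$. For $x\in Q$, choose closed cubes $Q=Q_0(x)\supset Q_1(x)\supset\cdots$ containing $x$, with $Q_k(x)$ dyadic of side $a_k$ for $k\ge1$. Given $N\ge1$ and dyadic numbers $\ell_k\le a_k$, set
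$$\Xi(x)=a_N^p+\sum_{k<N}a_k\ell_k^{p-1}V_{\ell_k}(Q_k(x)),\qquad L=\sum_{k<N}a_k^{1-D}\ell_k^{-\gamma}.$$

**Lemma A.2.** *Every $1$-pair on $\Omega$ satisfies, for $x,y\in Q$,*
$$f(x)-g(y)\le C\Big(\Xi(x)+\Xi(y)+L\int_\Omega(g-f)\,dr\Big).$$
*If every $T_{\ell_k}$ sends $Q$ into $Q$, the integral may be restricted to $Q$.*

*Proof.* We average over random paths, as in the usual proof of the Poincaré inequality. For any chain $x=z_0,\dots,z_m=y$,
$$f(x)-g(y)\le\sum_{i<m}|z_i-z_{i+1}|^p+\sum_{0<i<m}(g-f)(z_i).\tag{6}$$

Let $U_k$ be independent and uniform on $Q_k(x)$, for $0\le k\le N$. Cut the segment from $U_{k+1}$ to $U_k$ into $a_k/\ell_k$ equal pieces. There are at most $2a_k/\ell_k$ division points, endpoints included. Each such point $U$ gives weight at least $1/2$ to one endpoint, so its density is at most $4^Da_k^{-D}1_{Q_k(x)}$. Together with (5), this gives
$$\mathbb E|T_{\ell_k}U-U|^p\le C\ell_k^pV_{\ell_k}(Q_k(x)),\qquad\mathbb E(g-f)(T_{\ell_k}U)\le Ca_k^{-D}\ell_k^{1-\gamma}\int(g-f)\,dr.$$
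The integral is needed only over $T_{\ell_k}(Q)$.

Start at $x$ and run through the points $T_{\ell_k}U$ in order, for $k=N-1,\dots,0$. Continue with the reversed chain for $y$, built with the same $U_0$. Each step is bounded by at most two displacements $|T_{\ell_k}U-U|$ plus the distance between the undisplaced points. That distance is at most $\sqrt D\,\ell_k$ within a level, zero at a junction, and at most $\sqrt D\,a_N$ at the two ends. Taking expectations in (6) proves the lemma. ∎

**Lemma A.3.** *Assume (3). Almost surely, for every block $Q$ of side $a$, every $\lambda>0$, and all $\ell$ small enough depending on $Q$ and $\lambda$, every $\ell$-pair on $\Omega$ satisfies*
$$f(x)-g(y)\le C\lambda a+C\lambda^{1-s}a^{1-D}\,\mathcal E_\ell(F;Q)\qquad(x,y\in Q).\tag{7}$$

*Proof.* By (3) we can choose
$$\frac{D-1}\gamma<\theta<\frac1{p-1},\qquad\frac{p-1}p<\eta<\frac1{1+\theta}.$$
Put $\ell_*=\lambda^{1/(p-1)}\ell$. Choose $\ell_k$ within a factor $2$ of $2^{k\theta}\ell_*$, and $a_N$ within a factor $2$ of $\ell_*^\eta$.

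For $k<N$ we have $\ell_k\ge\ell_*/2$ and $\ell_k/a_k\le C\ell_*^{1-\eta(1+\theta)}$. Hence, for small $\ell$, Lemma A.1 b) with $\varepsilon=(1-\eta(1+\theta))/2$ applies to $T_{\ell_k}$ on the dyadic cubes of side $a_k/2$.

The sums defining $\Xi$ and $L$ are then bounded by convergent geometric series, and $a_N^p=o(\ell_*^{p-1})$. Thus $\Xi\le Ca\ell_*^{p-1}$ and $L\le Ca^{1-D}\ell_*^{-\gamma}$. Now apply Lemma A.2 to the $1$-pair $\ell^{p-1}F$. ∎

A conjugate pair has $\max f=\max g$ and $\min f=\min g$. If we normalize it by $\min f=0$, then (7) with $Q=\Omega$ gives
$$0\le f\le g\le C\lambda+C\lambda^{1-s}\mathcal E_\ell(F).\tag{8}$$

**Lemma A.4.** *Assume (3). Almost surely, every sequence of normalized conjugate $\ell$-pairs with $\ell\to0$ and bounded energy has a subsequence along which both components converge uniformly to one continuous function $u\in W^{1,s}(\Omega)$.*

*Proof.* By (8) the pairs are uniformly bounded. Conjugacy therefore provides points $x^*,y^*$, within $O(\ell^{(p-1)/p})$ of $x,y$ respectively, with $g(y)\le f(y^*)$ and $f(x)\ge g(x^*)$.

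Fix a dyadic $a$. If $|x-y|\le a/4$ and $\ell$ is small, then $x^*$ and $y^*$ lie in a common block of side $a$. Applying (7) with $\lambda=a^{-D/s}$ gives
$$\limsup_{\ell\to0}\ \sup_{|x-y|\le a/4}\big(g(y)-f(x)\big)=O(a^{1-D/s}).$$
Since $f\le g$, both components are asymptotically equicontinuous and $g-f\to0$ uniformly. The Arzelà–Ascoli theorem gives a limit $u$.

Along a further subsequence, the measures $\mathcal E_\ell(F;\cdot)$ converge weakly to some $\nu$. Passing to the limit in (7) and optimizing over $\lambda$ yields $(\operatorname{osc}_Qu)^s\le Ca^{s-D}\nu(Q)$. Blocks of a given side have bounded overlap. Summing over those of side comparable to $|z|$ gives
$$\int_{\Omega\cap(\Omega-z)}|u(x+z)-u(x)|^s\,dx\le C|z|^s\nu(\Omega).$$
Hence $u\in W^{1,s}$. ∎

### A.2 Homogenization of the energy

We follow the cell-problem scheme of Dal Maso and Modica (1986). Because the masses have heavy tails, the pairs used for gluing must have $g=f$ at all heavy atoms. Maxima and minima preserve this property, so we use them in place of cut-off functions.

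Let $S_i$ be the arrival times of an independent unit Poisson process, and put
$$m_i=(\varphi(x_i)S_i)^{-1/\alpha},\qquad\mu=\sum_im_i\delta_{x_i}.$$
The points $(x_i,m_i)$ form a Poisson process of intensity $dx\,\alpha m^{-\alpha-1}dm$. Since $S_i\sim i$, almost surely
$$r_i/m_i=(1+o(1))\,w(x_i),\qquad w:=c\,\varphi^{1/\alpha}.\tag{9}$$
By Fubini's theorem it suffices to argue almost surely on this larger probability space. Write $E_\ell$ for the energy with $\mu$ in place of $r$.

We use two scaling relations.

- **Space.** Let $\Phi$ be a similarity from $\Omega$ onto a cube $Q\subset\Omega$ of side $a$. Then $a^{-D/\alpha}\mu\circ\Phi$ has the law of $\mu$. If $F$ is an $\ell$-pair on $Q$, then $a^{-1}F\circ\Phi$ is an $(\ell/a)$-pair, and its energy for this measure is $a^{-D}E_\ell(F;Q)$.
- **Height.** Let $\lambda>0$ and $\ell'=\lambda^{1/(p-1)}\ell$. Then $F$ is an $\ell$-pair if and only if $F/\lambda$ is an $\ell'$-pair, and $E_\ell(F;\cdot)=\lambda^sE_{\ell'}(F/\lambda;\cdot)$.

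Put $\tau=\sqrt\ell$. *Overwhelming probability* means probability $1-O(\ell^k)$ for every $k$.

**Lemma A.5.** *Fix $\Lambda\ge1$. With overwhelming probability there is a measure $\sigma$ with the following properties.*

(i) *It gives mass at most $C_\Lambda\tau^D$ to each cube of the grid $\tau\mathbb Z^D$.*

(ii) *For every $\Lambda$-Lipschitz $v$ there is an $\ell$-pair $P[v]$ on $\Omega$ with $|P[v]-v|\le\tau$ and $E_\ell(P[v];\cdot)\le\sigma$.*

*Proof.* Let $R=(2\Lambda)^{1/(p-1)}$. Call $x_i$ *heavy* if $m_i>M\ell^{D/\alpha}$, where $M$ is a large constant depending on $\Lambda$. The heavy atoms form a Poisson process of intensity $M^{-\alpha}\ell^{-D}$. The expected number of $k$-tuples of distinct heavy atoms with $\sum_j|z_j-z_{j+1}|\le4Rk\ell$ is at most
$$\ell^{-D}e^{4Rk}\Big(M^{-\alpha}\int_{\mathbb R^D}e^{-|z|}dz\Big)^{k-1}\le C\ell^{-D}e^{-k}.$$
So, with overwhelming probability, there is no such tuple with $k\ge\ell^{-1/4}$.

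Surround each heavy atom by a closed ball of radius $R\ell$. Let $d_*(x,y)$ be the infimum, over paths from $x$ to $y$, of the length spent outside these balls. Decomposing a path at its last exits from the balls shows that this length is at least
$$|x-z_1|+|z_1-z_2|+\dots+|z_k-y|-2Rk\ell$$
for some distinct heavy atoms $z_1,\dots,z_k$, $k\ge0$. Treating $k<\ell^{-1/4}$ and $k\ge\ell^{-1/4}$ separately, we get
$$d_*(x,y)\ge\tfrac12|x-y|-2R\ell^{3/4}.$$

Define $P[v]=(f,g)$ by
$$f(x)=\inf_{y\in\Omega}\{v(y)+2\Lambda d_*(x,y)\},\qquad g(y)=\max_{x\in\Omega}\{f(x)-c_\ell(x,y)\}.$$
Then $v-4\Lambda R\ell^{3/4}\le f\le v$. The function $f$ is $2\Lambda$-Lipschitz and constant on each ball. In the maximum defining $g$, only points with $|x-y|\le R\ell$ matter. Hence $0\le g-f\le2\Lambda R\ell$, and $g=f$ at heavy atoms.

For small $\ell$, property (ii) now holds with $\sigma$ equal to $2\Lambda R\,\ell^{1-\gamma}\mu$ restricted to the atoms that are not heavy. This measure has atoms of mass at most $C\ell^D$, and its mean is a constant multiple of Lebesgue measure. By the exponential Markov inequality, a grid cube has mass above $C_\Lambda\tau^D$ with probability at most $\exp(-(\tau/\ell)^D)$. A union bound gives (i). ∎

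**Lemma A.6 (gluing).** *Let $b\ge1$ and $\operatorname{Lip}(u)+b\le\Lambda$. Let $\ell$ be small in terms of $\Lambda$, and assume the conclusion of Lemma A.5. Let $O\subset\Omega$ be a finite union of disjoint open cubes, and put $\psi=\operatorname{dist}(\cdot,\mathbb R^D\setminus O)$. Suppose that $F$ is an $\ell$-pair on the atoms of each cube, and set $F=(u,u)$ off $O$. Then there is an $\ell$-pair $\tilde F$ on $\mathcal X$ with*
$$|\tilde F-u|\le\max\{3\tau,\min(|F-u|,b\psi)\},\qquad E_\ell(\tilde F;A)\le E_\ell(F;A)+\sigma(A\cap\mathcal B)$$
*for all $A$, where $\mathcal B=\{|F-u|>b\psi-3\tau\}$.*

*Proof.* Put $P^\pm=P[u\pm(b\psi-2\tau)]$ and $\tilde F=(F\vee P^-)\wedge P^+$. Both components of $\pm(P^\pm-u)$ lie in $[b\psi-3\tau,\,b\psi-\tau]$. This gives the first bound and shows that $\tilde F=F$ off $\mathcal B$. At each point, $\tilde g-\tilde f$ is at most the largest of the corresponding differences for $F$, $P^+$ and $P^-$. This gives the second bound.

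It remains to check that $\tilde f(x)-\tilde g(y)\le c_\ell(x,y)$. On $Z=\{b\psi\le\tau\}$ we have $\tilde F=P^+\le P^-$. There are four cases.

- If $x\in Z$, compare with the pair $P^+\wedge P^-$. It equals $\tilde F$ at $x$ and is at most $\tilde F$ at $y$.
- If $y\in Z$, compare with $P^+$. It equals $\tilde F$ at $y$ and is at least $\tilde F$ at $x$.
- If $x,y$ lie in one cube, use that maxima and minima of pairs are pairs.
- Otherwise $|x-y|\ge\psi(x)+\psi(y)>2\tau/b$, and $|\tilde F-u|\le3b\psi$ at both points. Thus $\tilde f(x)-\tilde g(y)\le3\Lambda|x-y|$. This is at most $c_\ell(x,y)$ for small $\ell$, since $\tau/\ell\to\infty$. ∎

A *cell* is an open cube $Q\subset\Omega$ of any orientation, together with a unit vector $e$ parallel to one of its edges. Let $a$ be its side and $\psi_Q$ the distance to $\partial Q$. Define
$$K_\ell(Q)=\frac1{|Q|}\min\Big\{E_\ell(F;Q):\ F\text{ an }\ell\text{-pair on }\mathcal X\cap Q,\ \ |F-e\cdot x|\le\max\big(\psi_Q,3\sqrt{a\ell}\big)\Big\},$$
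with $\min\emptyset=\infty$. The feasible set is compact under pointwise convergence. Hence the minimum is attained, and it is measurable as the increasing limit of finite linear programs. By scaling, $K_\ell(Q)$ has the law of $K_{\ell/a}(\Omega)$. Disjoint cells give independent values.

**Lemma A.7.** *There is $K=K(D,p,\alpha)\in[0,\infty)$ such that, for every cell $Q$ and every $\theta>0$, almost surely $K_\ell(Q)\to K$ along $\ell=\theta2^{-k}$.*

*Proof.* Use Lemma A.5 with $\Lambda=3$. The competitor $P[e\cdot x]$ shows that $K_\ell(\Omega)\le C_0$ with overwhelming probability, for some constant $C_0$. Put $Y_\ell=K_\ell(\Omega)\wedge C_0$.

For $\ell^{1/3}\le a\le1/2$, pack $\lfloor1/a\rfloor^D$ parallel cells of side $a$ into $\Omega$. Glue their minimizers by Lemma A.6, with $u=e\cdot x$ and $b=2$. The result is feasible for $K_\ell(\Omega)$, and $\mathcal B\subset\{\psi<3\tau\}$. So, with overwhelming probability,
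$$Y_\ell\le a^D\sum_iY^{(i)}_{\ell/a}+C\big(\tau/a+|\Omega\setminus O|\big),\tag{10}$$
where the $Y^{(i)}_{\ell/a}$ are independent copies of $Y_{\ell/a}$.

We now use the second-moment argument of Steele (1981). With $a=1/2$, inequality (10) gives
$$\mathbb EY_\ell\le\mathbb EY_{2\ell}+C\tau,\qquad\mathbb EY_\ell^2\le\mathbb EY_{2\ell}^2-(1-2^{-D})\operatorname{Var}Y_{2\ell}+C\tau .$$
Along $\ell=\theta2^{-k}$ the errors are summable. Therefore the means converge to some $K^\theta$, and the variances are summable.

Given $\theta'>0$, choose $a\in[\ell^{1/3},2\ell^{1/3})$ with $\ell/a\in\theta'2^{\mathbb Z}$. Then (10) gives $K^\theta\le K^{\theta'}$, so the limit does not depend on $\theta$. Chebyshev's inequality and Borel–Cantelli finish the proof. They use only the laws of the individual variables, so they apply to every cell. ∎

**Proposition A.8.** *Almost surely, the following hold along every sequence of dyadic $\ell\to0$.*

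a) *If $\ell$-pairs $F_\ell$ converge uniformly to a function $u$ that is differentiable almost everywhere, then $\liminf\mathcal E_\ell(F_\ell)\ge K\int w|\nabla u|^s$.*

b) *For every $u\in C^1(\Omega)$ there are $\ell$-pairs $F_\ell$ on $\mathcal X$ that converge uniformly to $u$ and satisfy $\limsup\mathcal E_\ell(F_\ell)\le K\int w|\nabla u|^s$.*

*Proof.* For each nonzero $\xi\in\mathbb Q^D$, fix an orthonormal frame containing $e=\xi/|\xi|$. A *$\xi$-cell* is a cell with direction $e$, parallel to this frame, with rational center and side. Put $\ell_\xi=|\xi|^{1/(p-1)}\ell$.

There are countably many such cells. Almost surely, $K_{\ell_\xi}(Q)\to K$ for all of them. Almost surely, for each integer $\Lambda$, the conclusion of Lemma A.5 also holds for small dyadic $\ell$, both in $\Omega$ and in each rescaled $\xi$-cell with parameter $\ell_\xi/a$.

a) We use the blow-up method of Fonseca and Müller (1992). We may assume that the lower limit is a finite limit. By (9), we may also assume that $E_\ell(F_\ell;\cdot)$ converges weakly to a measure $\nu$. Let $x_0$ be an interior point at which $u$ is differentiable, $\nabla u(x_0)\ne0$, and the Lebesgue differentiation theorem holds for $\nu$.

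Given $\eta>0$, take a rational $\xi$ close to $\nabla u(x_0)$ and a small $\xi$-cell $Q\ni x_0$ of side $a$. After subtracting a constant, $F_\ell/|\xi|$ is within $\eta a$ of $e\cdot x$ on $Q$ for small $\ell$. Rescale $Q$ to the unit cube and apply Lemma A.6 with this single cube and $b=1$. We obtain a competitor for $K_{\ell_\xi}(Q)$, and $\mathcal B$ lies within $\eta+o(1)$ of the boundary. Hence
$$K\le|\xi|^{-s}\,\nu(\bar Q)/|Q|+C\eta .$$
Shrink $Q$, and then let $\xi\to\nabla u(x_0)$ and $\eta\to0$. This shows that $\nu\ge K|\nabla u|^s\,dx$.

By (9), $r\ge(1-\varepsilon)w\mu$ outside a finite set $A$. The function $w1_{\Omega\setminus A}$ is lower semicontinuous, so
$$\liminf\mathcal E_\ell(F_\ell)\ge(1-\varepsilon)\int_{\Omega\setminus A}w\,d\nu\ge(1-\varepsilon)K\int w|\nabla u|^s .$$
Let $\varepsilon\to0$.

b) By approximation in $W^{1,\infty}$ and a diagonal argument, it suffices to treat piecewise affine $u$ with rational gradients. Cover all but volume $\eta$ of $\Omega$ by finitely many disjoint cubes of side at most $\eta$. Each is to be a $\xi$-cell on which $\nabla u=\xi$, or a cube on which $u$ is constant.

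On a $\xi$-cell, let $F$ be $|\xi|$ times the minimizer for $K_{\ell_\xi}(Q)$, plus the constant $u-\xi\cdot x$. Elsewhere let $F=(u,u)$. Then $|F-u|\le\operatorname{Lip}(u)\psi+C_u\tau$, and $E_\ell(F;Q)\to K\int_Q|\nabla u|^s$ for each cube.

Glue with $b=1+\operatorname{Lip}(u)$. Then $|\tilde F-u|\le b\eta+3\tau$ and $\mathcal B\subset\{\psi\le C_u\tau\}$, so $\limsup\sigma(\mathcal B)\le C_u\eta$. Consequently
$$\limsup_{\ell\to0}\mathcal E_\ell(\tilde F)\le K\sum_Q\Big(\sup_{x_i\in Q}\frac{r_i}{m_i}\Big)\int_Q|\nabla u|^s+C_u\,\eta\,\sup_i\frac{r_i}{m_i}.$$
By (9), the ratios are bounded, and only finitely many exceed $w(x_i)+\varepsilon$. The cubes containing these exceptional atoms have total volume $O(\eta^D)$. As $\eta\to0$, the upper limit of the right side is therefore at most $K\int w|\nabla u|^s$. A diagonal choice of $\eta$ completes the proof. ∎

### A.3 Proof of Theorem 2.4

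Choose dyadic $\ell_k$ with $\rho_k=t_k\ell_k^{-\gamma}\in[1,2^\gamma)$. It suffices to treat subsequences along which $\rho_k\to\rho$. Since $p-1+\gamma=\gamma q$, duality gives
$$\rho_k^q\,t_k^{-q}\,W_p^p(r+t_kh_k,r+t_kh_k')=\max_F\Big\{\rho_k\big(\langle h_k,f\rangle-\langle h_k',g\rangle\big)-\mathcal E_{\ell_k}(F)\Big\},\tag{11}$$
where $F$ ranges over $\ell_k$-pairs.

The two masses are equal, so we can choose normalized conjugate maximizers $F_k$. The maximum is nonnegative, so (8) gives
$$\mathcal E_{\ell_k}(F_k)\le C'\lambda+C'\lambda^{1-s}\mathcal E_{\ell_k}(F_k)$$
for large $k$, with $C'$ independent of $\lambda$. Taking $\lambda$ large shows that the energies are bounded, and hence so is (11).

Lemma A.4 now provides uniform subsequential limits $u\in W^{1,s}$. Since $s>D$, these are differentiable almost everywhere (Evans and Gariepy, 1992, Section 6.2). By Proposition A.8 a), the upper limit of (11) is at most
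$$\sup_{u\in W^{1,s}}\Big\{\rho\langle h-h',u\rangle-K\int w|\nabla u|^s\Big\}.\tag{12}$$
By Proposition A.8 b), the lower limit is at least the same supremum taken over $C^1(\Omega)$. The two suprema agree by density and Morrey's inequality. So (11) converges to (12).

For $h_k=\delta_{x_1}$ and $h_k'=\delta_{x_2}$, the boundedness of (11) forces $K>0$. Optimizing over scalar multiples of $u$ shows that (12) equals
$$q^{-1}(sKc)^{1-q}\rho^q\,\|h-h'\|_*^q .$$
This proves the theorem with $\kappa=(sK)^{1-q}/q$. ∎

### A.4 Proof of Theorem 2.5

Put $h=\hat r_n-r$. Its coordinates $h_i$ are independent of the configuration, and $\mathbb E\|h\|_1\le n^{-1/2}\sum_i\sqrt{r_i}$.

**Upper bound in a).** We begin with a standard halving argument. Leaving common mass in place gives
$$W_p^p(\hat r_n,r+h/2)\le\tfrac12W_p^p(\hat r_n,r),\qquad W_p^p(r+h/2,r)\le\tfrac12W_p^p(r+h^+,r+h^-).$$
By the triangle inequality and duality,
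$$W_p^p(\hat r_n,r)\le C\max_F\Big\{\langle h^+,f\rangle-\langle h^-,g\rangle-\int(g-f)\,dr\Big\},\tag{13}$$
where $F$ ranges over $1$-pairs on $\Omega$.

Since $s<D$, we can choose $\theta$ with $1/(p-1)<\theta<(D-1)/\gamma$. Apply Lemma A.2 with $Q=\Omega$ and with $\ell_k$ the largest dyadic number not exceeding $a_N2^{-(N-k)\theta}$. Lemma A.1 a) and summation of geometric series give
$$\mathbb E\,\Xi(x_i)\le Ca_N^p,\qquad L\le Ca_N^{-D/\alpha}.$$
Integrating the bound of Lemma A.2 against a coupling of $h^+$ and $h^-$, we obtain
$$\langle h^+,f\rangle-\langle h^-,g\rangle\le C\sum_i|h_i|\,\Xi(x_i)+C\|h\|_1\,a_N^{-D/\alpha}\int(g-f)\,dr .$$

Fix a large $A$, and choose $N$ so that $a_N^{D/\alpha}$ is comparable to $An^{-1/2}$. With probability at least $1-C/A$, the coefficient of the integral is at most one. On that event (13) is at most $C\sum_i|h_i|\,\Xi(x_i)$, whose mean is at most $C_An^{-\beta/2}$. Hence $Z_n$ is bounded in probability.

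**Lower bound in a).** Condition on $x_1$, and recall $M(R)$ from Remark 2.6. Let $A>0$ and $I=\lceil AR^{-D}\rceil$. For small $R$, with probability at least $e^{-CA}$, none of $x_2,\dots,x_I$ lies within distance $R$ of $x_1$. Independently of this event, the atoms with $i>I$ contribute to $M(R)$ an amount whose mean is at most
$$CR^DI^{1-1/\alpha}\le CA^{1-1/\alpha}R^{D/\alpha}.\tag{14}$$
Taking $A$ small shows that $M(R)/R^{D/\alpha}$ is bounded in probability as $R\to0$. The same holds for $\hat M(R)$, whose conditional mean is $M(R)$.

Now use (4) with $R=\varepsilon n^{-\alpha/(2D)}$ and $\varepsilon$ small. Since $\sqrt n\,h_1$ has a nondegenerate normal limit, $1/Z_n$ is bounded in probability.

**Proof of b).** Fix $\eta>0$ and take $A$ large in (14). Then, given $x_1$, the event $M(R)\le\eta^2R^{D/\alpha}$ has probability bounded away from zero as $R\to0$. With positive probability it therefore occurs for infinitely many dyadic $R$. Up to null sets, this is a tail event of $(x_i)_{i\ge2}$, so it has probability one.

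Thus almost every configuration admits $R_k\to0$ and $\eta_k\to0$ with $M(R_k)\le\eta_k^2R_k^{D/\alpha}$. Choose $n_k$ with $n_k^{-1/2}\sim\eta_kR_k^{D/\alpha}$. By (4),
$$Z_{n_k}\ge(1+o(1))\,\eta_k^{-\alpha p/D}\big(\sqrt{n_k}\,|h_1|-o_P(1)\big),$$
which tends to infinity in probability.

**Proof of c).** If $\liminf b_nn^{-\beta/2}>0$, then by b) the sequence $b_nW_p^p(\hat r_n,r)$ fails to be tight for almost every configuration. Otherwise, by a), it tends to zero in joint probability along a deterministic subsequence. Along a further subsequence it tends to zero in probability for almost every fixed configuration. So zero is the only possible limit. ∎
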